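# PG-EXTRA with a Common Regulariser: the Sharp Rate for Squared Residuals is $o(k^{-3/2})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PG-EXTRA for minimising, over a fixed connected network, a sum of convex functions that each have a smooth and a nonsmooth part. Pu, Tam and Timms recently proved that, if a saddle point exists, its squared fixed point, optimality and consensus residuals are $o(1/k)$, and that momentum improves this to $o(1/k^2)$. We show that the exact exponent of PG-EXTRA lies halfway between the two when all agents have the same nonsmooth part. If a solution exists, the three squared residuals are then $o(k^{-3/2})$ for every step size in the usual range. Conversely, for every network with at least two agents and every positive sequence $\phi_k\to0$, we construct a single problem of this type on $\mathbb R^4$ on which none of them is $O(\phi_kk^{-3/2})$. For agent-specific nonsmooth parts, a problem on $\mathbb R^2$ shows in the same sense that $o(1/k)$ cannot be improved.

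## 1 Introduction

Suppose that $n\ge2$ agents, placed at the nodes of a connected graph, wish to solve
$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x)+g_i(x).\tag{1}$$
Each $f_i$ is convex with $L$-Lipschitz gradient, each $g_i$ is proper, lsc and convex, and both are held by agent $i$. Often only $f_i$ depends on the agent's data, while the nonsmooth term is part of the model: a group LASSO penalty, a nuclear norm or a constraint. We say that (1) has a *common regulariser* if $g_1=\dots=g_n=h$.

### 1.1 Background and contribution

#### 1.1.1 Decentralised algorithms

Let $W$ be a mixing matrix (Definition 1.1), and put $\widetilde W=(I+W)/2$ and $K=((I-W)/2)^{1/2}$. For $\mathbf x\in\mathbb R^{n\times p}$ with rows $x_i$, write $f(\mathbf x)=\sum_if_i(x_i)$ and $g(\mathbf x)=\sum_ig_i(x_i)$. Given $\mathbf x^0$ and a step size $0<\tau<(1+\lambda_{\min}(W))/L$, *PG-EXTRA* [2] sets $\mathbf q^0=K\mathbf x^0$ and iterates
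$$\mathbf x^{k+1}=\operatorname{prox}_{\tau g}\big(\widetilde W\mathbf x^k-K\mathbf q^k-\tau\nabla f(\mathbf x^k)\big),\qquad \mathbf q^{k+1}=\mathbf q^k+K\mathbf x^{k+1}.\tag{2}$$
Let $\mathbf r^{k+1}\in\partial g(\mathbf x^{k+1})$ be the subgradient produced by the proximal step. As in [1], we measure progress by the squared fixed point, optimality and consensus residuals
$$\begin{aligned}
\varepsilon_k^2&=\|\mathbf x^{k+1}-\mathbf x^k\|_{\widetilde W}^2+\|\mathbf q^{k+1}-\mathbf q^k\|^2,\\
\mathrm{opt}_k&=\|\tau\nabla f(\mathbf x^{k+1})+\tau\mathbf r^{k+1}+K\mathbf q^k\|_{\widetilde W}^2,\\
\mathrm{con}_k&=\|K\mathbf x^{k+1}\|^2.
\end{aligned}\tag{3}$$

#### 1.1.2 Convergence rates and lower bounds

Shi, Ling, Wu and Yin [2] proved ergodic $O(1/k)$ bounds for such residuals. Pu, Tam and Timms [1, Thm. A.1] obtained non-ergodic $o(1/k)$ rates whenever a saddle point exists. Building on the Fast Krasnosel'skiĭ–Mann algorithm [8, 9], they also introduced *Fast PG-EXTRA*, whose corresponding residuals are $o(1/k^2)$. Related accelerated methods appear in [10].

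Under strong convexity, a common regulariser is known to matter. Alghunaim, Ryu, Yuan and Sayed [4] gave linearly convergent methods for that case, and a sublinear lower bound for agent-specific terms. For merely convex problems with a general common regulariser, we know of no published rate for PG-EXTRA better than $o(1/k)$.

The closest lower bounds concern Douglas–Rachford splitting and ADMM. Davis and Yin [6] showed that the exponent $1$ is optimal for the former, using two subspaces of an infinite-dimensional space. They also showed that it becomes $2$ if one function is smooth and the step size is small enough [7]. The finite-dimensional examples in [11, 12] use two lines whose angle depends on the number of iterations, so they do not give the asymptotic rate on any one problem. Single problems that rule out every improvement of a little-$o$ rate were recently constructed in [13] for the Chambolle–Dossal method.

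#### 1.1.3 Contribution

We determine the exact exponent of PG-EXTRA with a common regulariser.

- **Upper bound (Theorem 2.4).** If (1) has a common regulariser and a solution, then the quantities in (3) are $o(k^{-3/2})$. We also give a dimension-free bound with leading term $CR^2k^{-3/2}$, where $R$ is an initial primal-dual distance and $C$ depends only on $\tau L/(1+\lambda_{\min}(W))$.
- **Lower bound (Theorem 4.2).** On every network and for every step size, this rate cannot be improved by any factor tending to zero, already for $p=4$ and linear $f_i$. The order $R^2k^{-3/2}$ is also attained at each prescribed $k$, up to a constant depending on $W$.

The construction also shows that the $o(1/k)$ rate of [1] is sharp for agent-specific terms with $p=2$. Appendix A shows that the $o(1/k^2)$ rate for the squared fixed point residual of Fast PG-EXTRA is sharp even when $g=0$. Momentum therefore raises the exponent of this residual from exactly $1$ to $2$ in general, and from exactly $3/2$ to $2$ with a common regulariser.

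Informally, the exponent arises as follows. PG-EXTRA is slow when its iterates rotate about a solution, at radius $\rho$ and through a small angle $\theta$ per step. Such a rotation lasts for $k\approx\theta^{-2}$ steps and has residual $\theta\rho$. With a common regulariser, Jensen's inequality forces $\rho^2\lesssim\theta R^2$, which gives $\theta^2\rho^2\lesssim R^2k^{-3/2}$. Conversely, a sequence of well-separated rotations with $\sum_m\rho_m^2/\theta_m<\infty$ can be realised with a common regulariser.

Section 2 proves the upper bound. Section 3 constructs a planar problem with infinitely many slow rotations. Section 4 converts it into a problem with a common regulariser and derives the lower bounds. Section 5 concludes.

### 1.2 Notation and preliminaries

#### 1.2.1 Communication networks and matrices

**Definition 1.1.** A *mixing matrix* is a symmetric matrix $W\in\mathbb R^{n\times n}$ whose off-diagonal entries vanish outside the edges of the graph, with $\ker(I-W)=\mathbb R\mathbf 1$ and $-I\prec W\preceq I$.

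Let $\omega=\lambda_{\min}(\widetilde W)\in(0,1)$. The step size condition then reads $\gamma:=\tau L/(2\omega)<1$. Let $\chi>1$ be the reciprocal of the smallest positive eigenvalue of $K^2$, and let $J=\mathbf 1\mathbf 1^\top/n$. With the Frobenius norm on $\mathbb R^{n\times p}$,
$$\|J\mathbf x\|\le\|\mathbf x\|_{\widetilde W}\le\|\mathbf x\|,\qquad\|\mathbf x-J\mathbf x\|^2\le\chi\|K\mathbf x\|^2.\tag{4}$$
Pairs $z=(\mathbf x,\mathbf q)$ always have $\mathbf q\in\operatorname{ran}K$, and carry the Hilbert norm $\|z\|^2=\|\mathbf x\|_{\widetilde W}^2+\|\mathbf q\|^2$. Since $\widetilde W+K^2=I$,
$$\|(\mathbf v,\pm K\mathbf v)\|=\|\mathbf v\|,\qquad\|\widetilde W\mathbf x-K\mathbf q\|\le\|(\mathbf x,\mathbf q)\|.\tag{5}$$
The second relation follows from the first by taking adjoints. The closed ball with centre $c$ and radius $s$ is denoted by $\mathbb B(c,s)$.

#### 1.2.2 The PG-EXTRA operator

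Write (2) as $z^{k+1}=Tz^k$, so that $\varepsilon_k=\|z^k-z^{k+1}\|$. With $\mathbf d^k=\mathbf x^k-\mathbf x^{k+1}$, the iteration is equivalent to
$$\widetilde W\mathbf d^k=\tau\nabla f(\mathbf x^k)+\tau\mathbf r^{k+1}+K\mathbf q^{k+1},\quad \mathbf q^{k+1}-\mathbf q^k=K\mathbf x^{k+1},\quad\mathbf r^{k+1}\in\partial g(\mathbf x^{k+1}).\tag{6}$$
The fixed points of $T$ are the saddle points referred to above. At a fixed point, all rows of $\mathbf x$ equal one solution of (1).

The vector defining $\mathrm{opt}_k$ equals $\widetilde W\mathbf d^k-K^2\mathbf x^{k+1}+\tau(\nabla f(\mathbf x^{k+1})-\nabla f(\mathbf x^k))$. Hence (4) and (5) give
$$\mathrm{con}_k\le\varepsilon_k^2,\qquad\mathrm{opt}_k\le9\varepsilon_k^2,\qquad\text{and}\qquad\mathrm{opt}_k\ge\|J\mathbf d^k\|^2\ \text{ if $f$ is linear}.\tag{7}$$
The iteration and the residuals depend only on $\tau f$ and $\tau g$. We therefore take $\tau=1$ in the lemmas and proofs of Sections 2–4.

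## 2 Convergence rate with a common regulariser

In this section, $C$ denotes constants that depend only on $\gamma$, and $\mathbf q^0$ may be any element of $\operatorname{ran}K$. The first two lemmas hold for arbitrary $g_i$. The first is a form of the known averagedness of $T$ (see [5] and [1, Lem. 2.1]).

**Lemma 2.1.** *Consider two steps $z\mapsto z^+$ of (2), possibly with different functions $g$, and let $\Delta$ denote the difference between corresponding quantities. Then*
$$\|\Delta z\|^2-\|\Delta z^+\|^2-\|\Delta z-\Delta z^+\|^2=2\langle\Delta z-\Delta z^+,\Delta z^+\rangle=2\langle\Delta\nabla f(\mathbf x)+\Delta\mathbf r^+,\Delta\mathbf x^+\rangle.\tag{8}$$
*If both steps use the same $g$, then*
$$\|\Delta z-\Delta z^+\|^2+\langle\Delta\nabla f(\mathbf x),\Delta\mathbf x\rangle+\langle\Delta\mathbf r^+,\Delta\mathbf x^+\rangle\le C\big(\|\Delta z\|^2-\|\Delta z^+\|^2\big),\tag{9}$$
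*and each term on the left is nonnegative.*

*Proof.* The first equality in (8) is an expansion of squares. The second follows from (6), because the terms containing $K$ cancel.

Put $V=\|\Delta z-\Delta z^+\|$ and $F=\langle\Delta\nabla f(\mathbf x),\Delta\mathbf x\rangle$. Cocoercivity gives $\|\Delta\nabla f(\mathbf x)\|^2\le LF$, so
$$2|\langle\Delta\nabla f(\mathbf x),\Delta\mathbf x-\Delta\mathbf x^+\rangle|\le2\sqrt{LF/\omega}\,V\le\sqrt\gamma\,(2F+V^2).$$
Together with (8) and the monotonicity of $\partial g$, this proves (9) with $C=(1-\sqrt\gamma)^{-1}$. ∎

Suppose that $T$ has a fixed point $z^*$. By (9), both $\varepsilon_k$ and $\|z^k-z^*\|$ are nonincreasing, and
$$S_k:=\sum_{j\ge k}\varepsilon_j^2\le C\|z^k-z^*\|^2.$$
It follows that $z^k$ converges to a fixed point $z^\infty=(\mathbf x^\infty,\mathbf q^\infty)$. Applying (9) to consecutive iterates and summing gives
$$\sum_{j>k}\Big(\|\mathbf d^j-\mathbf d^{j+1}\|_{\widetilde W}^2+\|K\mathbf d^j\|^2+\langle\nabla f(\mathbf x^j)-\nabla f(\mathbf x^{j+1}),\mathbf d^j\rangle+\langle\mathbf r^j-\mathbf r^{j+1},\mathbf d^j\rangle\Big)\le C\varepsilon_k^2.\tag{10}$$

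Let $\mathbf r^*$ be the subgradient associated with $z^*$ by (6). To *normalise at $z^*$*, translate $z^*$ to the origin, and subtract from $f$ and $g$ their supporting affine functions at $\mathbf x^*$ with slopes $\nabla f(\mathbf x^*)$ and $\mathbf r^*$. This preserves (6). Afterwards $f,g\ge0$ and $f(0)=g(0)=0$.

The next lemma says that the primal and dual steps contribute almost equally to sums of $\varepsilon_j^2$. Its proof tracks the augmented Lagrangian, as is common for ADMM-type methods [14].

**Lemma 2.2.** *If $z^*$ is a fixed point of $T$ and $0\le k\le N$, then*
$$\Big|\sum_{j=k}^N\big(\|\mathbf d^j\|_{\widetilde W}^2-\|K\mathbf x^{j+1}\|^2\big)\Big|\le C\|z^k-z^*\|\,\varepsilon_k.$$

*Proof.* Normalise at $z^*$. Since $\varepsilon_k\le2\|z^k\|$, errors of size $C\varepsilon_k^2$ are admissible. In particular, we may omit the term $j=k$. For $j\ge1$, put
$$\mathcal A_j=f(\mathbf x^j)+g(\mathbf x^j)+\langle\mathbf q^j,K\mathbf x^j\rangle+\tfrac12\|K\mathbf x^j\|^2.$$
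Taking the inner product of (6) with $\mathbf d^j$ gives
$$\mathcal A_j-\mathcal A_{j+1}=\|\mathbf d^j\|_{\widetilde W}^2-\|K\mathbf x^{j+1}\|^2+\tfrac12\|K\mathbf d^j\|^2+B_j^g-B_j^f,$$
where, by convexity,
$$\begin{aligned}
B_j^g&=g(\mathbf x^j)-g(\mathbf x^{j+1})-\langle\mathbf r^{j+1},\mathbf d^j\rangle\in\big[0,\langle\mathbf r^j-\mathbf r^{j+1},\mathbf d^j\rangle\big],\\
B_j^f&=f(\mathbf x^{j+1})-f(\mathbf x^j)+\langle\nabla f(\mathbf x^j),\mathbf d^j\rangle\in\big[0,\langle\nabla f(\mathbf x^j)-\nabla f(\mathbf x^{j+1}),\mathbf d^j\rangle\big].
\end{aligned}$$
By (10), the sums of $\|K\mathbf d^j\|^2$, $B_j^g$ and $B_j^f$ over $j>k$ are at most $C\varepsilon_k^2$.

It remains to bound the boundary terms. Convexity, the descent lemma and (8) give
$$0\le f(\mathbf x^{j+1})+g(\mathbf x^{j+1})\le\langle\nabla f(\mathbf x^j)+\mathbf r^{j+1},\mathbf x^{j+1}\rangle+\tfrac L2\|\mathbf d^j\|^2\le\varepsilon_j\|z^{j+1}\|+\varepsilon_j^2.$$
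Since also $\|K\mathbf x^{j+1}\|\le\varepsilon_j$, we have $|\mathcal A_{j+1}|\le C\|z^k\|\varepsilon_k$ for all $j\ge k$. Summing over $k<j\le N$ completes the proof. ∎

Now suppose that $g_1=\dots=g_n=h$ and that $x^*$ solves (1). Then $-\frac1n\sum_i\nabla f_i(x^*)\in\partial h(x^*)$. Consequently,
$$z^*=\big(\mathbf x^*,\,-\tau K^\dagger\nabla f(\mathbf x^*)\big),\qquad\mathbf x^*=\mathbf 1x^{*\top},\tag{11}$$
is a fixed point of $T$, and its subgradient $\mathbf r^*=-J\nabla f(\mathbf x^*)$ has equal rows. Normalising at this point therefore keeps the regulariser common. The limit $z^\infty$ need not be of the form (11).

**Lemma 2.3.** *Suppose that the regulariser is common and that the problem is normalised at (11). Put $E_k=\|z^k\|^2-\|\mathbf q^\infty\|^2$. Then, for all integers $k\ge0$ and $t\ge1$,*
$$\sum_{l>k}\|J\mathbf x^l-J\mathbf x^{l+t}\|^2\le Ct\,(E_k+\chi S_k).$$

*Proof.* Note that $E_k=(\|z^k\|^2-\|z^\infty\|^2)+\|\mathbf x^\infty\|^2$, a sum of two nonnegative terms. For $j\ge1$, put $\mu_j=\langle\nabla f(\mathbf x^j),\mathbf x^j\rangle+\langle\mathbf r^j,\mathbf x^j\rangle$. Both parts of $\mu_j$ are nonnegative, and (9) gives $\sum_{j>k}\mu_j\le CE_k$.

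Let $j,l\ge1$. Because the regulariser is common, Jensen's inequality gives $g(J\mathbf x^l)\le g(\mathbf x^l)$. Using the subgradient inequality and $g\ge0=g(0)$, we obtain
$$\langle\mathbf r^{j+1},J\mathbf x^l\rangle\le\langle\mathbf r^{j+1},\mathbf x^{j+1}\rangle+g(J\mathbf x^l)\le\langle\mathbf r^{j+1},\mathbf x^{j+1}\rangle+\langle\mathbf r^l,\mathbf x^l\rangle.$$
For the smooth terms, convexity, cocoercivity, $L<2$ and (4) give
$$\begin{aligned}
\langle\nabla f(\mathbf x^j),\mathbf x^l\rangle&\le\langle\nabla f(\mathbf x^j),\mathbf x^j\rangle+\langle\nabla f(\mathbf x^l),\mathbf x^l\rangle,\\
\langle\nabla f(\mathbf x^j),J\mathbf x^l-\mathbf x^l\rangle&\le\tfrac12\|\nabla f(\mathbf x^j)\|^2+\tfrac\chi2\|K\mathbf x^l\|^2\le\mu_j+\tfrac\chi2\varepsilon_{l-1}^2.
\end{aligned}$$
By (6), $J\mathbf d^j=J(\nabla f(\mathbf x^j)+\mathbf r^{j+1})$. Adding the three estimates therefore yields
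$$\langle J\mathbf d^j,J\mathbf x^l\rangle\le2\mu_j+\mu_{j+1}+\mu_l+\tfrac\chi2\varepsilon_{l-1}^2.$$
Insert this into the identity
$$\|J\mathbf x^l-J\mathbf x^{l+t}\|^2=2\sum_{j=l}^{l+t-1}\langle J\mathbf d^j,J\mathbf x^l\rangle+\|J\mathbf x^{l+t}\|^2-\|J\mathbf x^l\|^2$$
and sum over $l>k$. The inner products contribute at most $8t\sum_{j>k}\mu_j+t\chi S_k$. The remaining terms telescope, and contribute at most $t\|\mathbf x^\infty\|^2\le tE_k$. ∎

We can now prove the upper bound.

**Theorem 2.4.** *Suppose that (1) has a common regulariser and a solution $x^*$, and that $0<\tau<(1+\lambda_{\min}(W))/L$. Let $R=\|z^0-z^*\|$, with $z^*$ as in (11). Then PG-EXTRA satisfies*
$$\varepsilon_k^2\le CR^2\Big(\frac1{k^{3/2}}+\frac{e^{-k/(C\chi^2)}}{k}\Big)\qquad\text{for all }k\ge1,\tag{12}$$
*where $C$ depends only on $\tau L/(1+\lambda_{\min}(W))$. Moreover, $\varepsilon_k^2$, $\mathrm{opt}_k$ and $\mathrm{con}_k$ are all $o(k^{-3/2})$.*

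*Proof.* Normalise at $z^*$. For each integer $t\ge1$,
$$t\,J\mathbf d^l=(J\mathbf x^l-J\mathbf x^{l+t})+\sum_{i=0}^{t-1}J(\mathbf d^l-\mathbf d^{l+i}).$$
By (4), (10) and the triangle inequality, the sequence $(J(\mathbf d^l-\mathbf d^{l+i}))_{l>k}$ has $\ell^2$ norm at most $Ci\varepsilon_k$. Lemma 2.3 thus gives
$$\sum_{l>k}\|J\mathbf d^l\|^2\le\frac Ct(E_k+\chi S_k)+Ct^2\varepsilon_k^2.$$
By (4) and (10), we also have $\sum_{l>k}\|\mathbf d^l-J\mathbf d^l\|^2\le C\chi\varepsilon_k^2$. This bounds the primal steps, and Lemma 2.2 transfers the bound to the dual steps. Hence, for some $C_1$ depending only on $\gamma$,
$$S_k\le C_1\Big(\frac{E_k+\chi S_k}{t}+(t^2+\chi)\varepsilon_k^2+R\varepsilon_k\Big).$$
If $\varepsilon_k>0$, choose $t=\lceil2C_1\chi+(E_k/\varepsilon_k^2)^{1/3}\rceil$ and move the term containing $S_k$ to the left. We obtain
$$S_k\le C_2\chi^2\varepsilon_k^2+M_k\varepsilon_k^{2/3},\qquad M_k:=C_2\big(E_k^{2/3}+R\varepsilon_k^{1/3}\big).\tag{13}$$
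This also holds if $\varepsilon_k=0$, since then $S_k=0$. The sequence $M_k$ is nonincreasing, and $M_0\le CR^{4/3}$.

Fix $k\ge1$ and suppose that $S_{3k}>0$. For each $j\in[k,3k)$, one of the two terms in (13) is at least $S_j/2$. Since $S_{j+1}=S_j-\varepsilon_j^2$, either
$$S_{j+1}\le e^{-1/(2C_2\chi^2)}S_j\qquad\text{or}\qquad S_{j+1}^{-2}\ge S_j^{-2}+2S_j^{-3}\varepsilon_j^2\ge S_j^{-2}+\frac1{4M_k^3}.$$
One of these alternatives occurs at least $k$ times, and $S_j$ is nonincreasing. Therefore
$$k\,\varepsilon_{4k}^2\le S_{3k}\le S_0\,e^{-k/(2C_2\chi^2)}+2M_k^{3/2}k^{-1/2}.\tag{14}$$
This is trivially true if $S_{3k}=0$. Since $S_0\le CR^2$ and $\varepsilon_k$ is nonincreasing, (12) follows.

Finally, choose $x^*$ to be the common row of $\mathbf x^\infty$. After normalisation $\mathbf x^\infty=0$, so $E_k\to0$ and $M_k\to0$. Then (14) gives $\varepsilon_k^2=o(k^{-3/2})$, and (7) gives the other two rates. ∎

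## 3 Slow rotations in the plane

In this section $p=2$ and $f=0$. Here and in Section 4, $C$ denotes constants that depend only on $W$.

We begin with a network version of the two-line example. Let $P_1$ and $P_2$ be the orthogonal projections onto the lines through the origin with slopes $\theta$ and $0$, and let $P_i=I$ for $i\ge3$. Let $T_\theta$ be the linear operator given by (2) when $g_i$ is the indicator function of $\operatorname{ran}P_i$.

**Lemma 3.1.** *There is a constant $A\ge68n\sqrt\chi$, depending only on $W$, such that for all $0<\theta\le1/A$, all $z$ and all integers $t\ge0$:*

1. $\theta\|z\|\le A\|z-T_\theta z\|$;
2. $\|T_\theta^tz\|\ge(1-\theta^2)^{t/2}\big(\|z\|-A\|z-T_\theta z\|\big)$.

*Proof.* (1) Write $T_\theta z=(\mathbf x,\mathbf q)$ and $\varepsilon=\|z-T_\theta z\|$, and let $\mathbf r$ be the associated subgradient. By (6), $\|K\mathbf x\|\le\varepsilon$ and $\|\mathbf r+K\mathbf q\|\le\varepsilon$.

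The rows of $\mathbf x$ are thus within $C\varepsilon$ of each other. Since $x_1$ and $x_2$ lie on lines meeting at angle $\arctan\theta$, it follows that $\|\mathbf x\|\le C\varepsilon/\theta$.

Next, $r_i=0$ for $i\ge3$, so summing the rows of $\mathbf r+K\mathbf q$ gives $\|r_1+r_2\|\le C\varepsilon$. The vectors $r_1$ and $r_2$ are normal to the two lines. Hence $\|\mathbf r\|\le C\varepsilon/\theta$, and then $\|\mathbf q\|\le\sqrt\chi\|K\mathbf q\|\le C\varepsilon/\theta$. This proves the first claim for large $A$.

(2) Put $Q=I-T_\theta$. Since $\langle\mathbf r,\mathbf x\rangle=0$, identity (8) gives $\langle Qz,T_\theta z\rangle=0$ for all $z$. Thus $2T_\theta-I$ is an isometry, $T_\theta$ is normal, and
$$\|T_\theta^tz\|^2=\langle(I-Q^*Q)^tz,z\rangle.$$
Enlarge $A$ so that every positive singular value of $I-T_0$ is at least $2/A$. By (5), $\|T_\theta-T_0\|\le\theta$. Each singular value of $Q$ is therefore either at most $\theta$ or at least $1/A$. The component of $z$ along singular values exceeding $\theta$ has norm at most $A\|Qz\|$. Keeping only the other component in the last display proves the second claim. ∎

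We now place a copy of this example at each of infinitely many scales. Let $\delta\in(0,1/10]$. Given positive integers $N_m$ and numbers $\rho_m>0$, put
$$\theta_m=N_m^{-1/2},\qquad\sigma_m=\delta\theta_m^2\rho_m,\qquad s_m=\delta\sigma_m.$$
We require
$$\rho_1\le\delta,\qquad\theta_m\le\delta\rho_m,\qquad\rho_{m+1}\le s_m/4\qquad(m\ge1).\tag{15}$$
Define centres by $c_0=0$ and $c_m=c_{m-1}\pm(\rho_m,0)$, with signs to be chosen. Let $D_m=\mathbb B(c_{m-1},2\rho_m)$, and let $H_m$ be the horizontal diameter of $D_m$. Define sets $U_{i,m}$ as follows:

- $U_{1,m}$ is the segment of slope $\theta_m$ through $c_m$ whose projection onto the horizontal axis is $H_m$;
- $U_{2,m}=H_m$;
- $U_{i,m}=D_m$ for $i\ge3$.

The nonsmooth terms are
$$g_i=\sum_{m\ge1}\psi_{i,m},\qquad\psi_{i,m}(x)=\rho_m\big(\operatorname{dist}(x,U_{i,m})-\sigma_m\big)_++s_m\big(\|x-c_m\|-s_m\big)_+.\tag{16}$$
The first part of $\psi_{i,m}$ creates a rotation about $c_m$. The second is a weak pull towards $c_m$, which ensures that the rotation ends.

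The following facts are immediate from (15).

- **(F1)** Each $U_{i,m}$ contains $c_m$ and lies in $\mathbb B(c_m,\tfrac72\rho_m)$.
- **(F2)** The function $\psi_{i,m}$ is convex, nonnegative and $2\rho_m$-Lipschitz. It vanishes on $\mathbb B(c_m,s_m)$ and is independent of $i$ on $\mathbb B(c_m,\sigma_m)$.
- **(F3)** The sum $\sum_{l<m}\psi_{i,l}$ vanishes on $D_m\supset\mathbb B(c_m,\rho_m)$. The sum $\sum_{l>m}\psi_{i,l}$ is $s_m$-Lipschitz.
- **(F4)** The centres converge to a point $c_\infty$ with $\|c_\infty-c_m\|\le s_m/2$, and $g_i(c_\infty)=0$.

In particular, the $g_i$ are Lipschitz convex functions, and $z^*=(\mathbf 1c_\infty^\top,0)$ is a fixed point of $T$.

**Proposition 3.2.** *There are constants $\delta$ and $C_0$, depending only on $W$, with the following property. Whenever (15) holds, the signs can be chosen so that PG-EXTRA for (16), with $\tau=1$, $f=0$ and $\mathbf x^0=0$, satisfies:*

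1. *$\varepsilon_{N_m}\ge\theta_m\rho_m/(20A)$ for every $m$;*
2. *there is a positive nonincreasing sequence $(b_k)_{k\ge1}$ such that*
$$g_j(x_i^k)\le g_i(x_i^k)+b_k\quad\text{for all }i,j\text{ and }k\ge1,\qquad\sum_{k\ge1}b_k\le C_0\sum_{m\ge1}\frac{\rho_m^2}{\theta_m}.\tag{17}$$

*Proof.* The constants $C$ below do not depend on $\delta$. We decrease $\delta$ finitely many times, in a way that depends only on $W$. Steps 1 and 2 hold for any choice of signs.

*Step 1: the time needed to reach each scale.* Let $s$ be $\rho_m$ or $s_m$. By (F1)–(F4),
$$g_i(x)\ge s\|x-c_\infty\|-4s^2\ \text{ on }\mathbb R^2,\qquad g_i\le4s^2\ \text{ on }\mathbb B(c_\infty,s/2).$$
For $r\in\partial g_i(x)$, testing the subgradient inequality on this ball gives
$$\langle r,x-c_\infty\rangle\ge s\|x-c_\infty\|+\tfrac s2\|r\|-8s^2.$$
Put $R_k=\|z^k-z^*\|$ and $Y_k=\varepsilon_k+\|\mathbf x^{k+1}-\mathbf x^*\|+\|\mathbf r^{k+1}\|$. By (6), $\|\mathbf q^{k+1}\|\le\sqrt\chi(\varepsilon_k+\|\mathbf r^{k+1}\|)$, so $R_k\le2\sqrt\chi\,Y_k$. Identity (8) now gives
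$$R_k^2-R_{k+1}^2=\varepsilon_k^2+2\langle\mathbf r^{k+1},\mathbf x^{k+1}-\mathbf x^*\rangle\ge sY_k-17ns^2\ge\frac{sR_k}{2\sqrt\chi}-17ns^2.$$
If $R_k\ge As$, it follows that $R_{k+1}\le R_k-s/(8\sqrt\chi)$. Hence $R_k\le As$ whenever $k\ge j+AR_j/s$ for some $j$.

We have $R_0\le2\sqrt n\,\delta\le1$. Put $k_m=\lceil A/\rho_m\rceil$ and $k_m'=k_m+A^2\delta^{-2}N_m$. Taking first $s=\rho_m$ and then $s=s_m$, we obtain
$$R_k\le A\rho_m\quad(k\ge k_m),\qquad R_k\le As_m\quad(k\ge k_m').\tag{18}$$
Since $\varepsilon_k$ is nonincreasing and $\sum_{k\ge k_m}\varepsilon_k^2\le R_{k_m}^2$, we also have
$$\varepsilon_{k-1}\le\frac{2A\rho_m}{\sqrt k}\le C\sqrt\delta\,\rho_m\qquad(k\ge2k_m).\tag{19}$$

*Step 2: proof of (17).* We bound $\psi_{j,m}(x_i^k)-\psi_{i,m}(x_i^k)$ in three ways.

By (F1), it is always at most $4\rho_m^2$.

For $k\ge2k_m$, use (8) and (18) to get $g(\mathbf x^k)\le\langle\mathbf r^k,\mathbf x^k-\mathbf x^*\rangle\le A\rho_m\varepsilon_{k-1}$. Together with (4) and (19), this gives
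$$\psi_{j,m}(x_i^k)\le g_j(x_j^k)+2\rho_m\|x_i^k-x_j^k\|\le C\rho_m\varepsilon_{k-1}\le C\rho_m^2/\sqrt k.$$

For $k\ge k_m'$, (18) gives $\|x_i^k-c_m\|\le Cs_m\le\sigma_m$. The difference is then zero, by (F2).

We may therefore take
$$b_k=\sum_{m:\,k<2k_m}4\rho_m^2+\frac C{\sqrt k}\sum_{m:\,k<k_m'}\rho_m^2.$$
This sequence is positive and nonincreasing. The index $m$ contributes at most $C\rho_m^2(k_m+\sqrt{k_m'})\le C\delta^{-1}\rho_m^2/\theta_m$ to its sum, which proves (17).

*Step 3: the choice of signs.* We must prevent the iterates from jumping directly to the centre of a rotation. Suppose that the first $m-1$ signs have been chosen. From now on we omit the index $m$ from $\rho,\theta,\sigma,s$ and $N$. Define
$$\hat g_i=\sum_{l<m}\psi_{i,l}+\rho\operatorname{dist}(\cdot,\hat U_i),\qquad\hat U_1=\hat U_2=H_m,\qquad\hat U_i=D_m\quad(i\ge3).$$
These functions depend only on the signs already chosen. Let $\hat z^k$ be the corresponding iterates, started from $0$. The two candidates for $w=(\mathbf 1c_m^\top,0)$ are $2\sqrt n\,\rho$ apart. Choose the $m$th sign so that $\|\hat z^{2k_m}-w\|\ge\rho$.

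We now compare $\hat z^k$ with $z^k$, whatever the later signs are. The point $(\mathbf 1c_{m-1}^\top,0)$ is a fixed point for $\hat g$, so the rows of $\mathbf x^k$ and $\hat{\mathbf x}^k$ all stay in a ball $\mathbb B(0,C)$. On this ball,
$$|g_i-\hat g_i|\le3\theta\rho^2+\rho\sigma+Cs\le C\theta\rho^2.$$
Adding the subgradient inequalities for $g$ and $\hat g$ gives $\langle\mathbf r^k-\hat{\mathbf r}^k,\mathbf x^k-\hat{\mathbf x}^k\rangle\ge-C\theta\rho^2$. By (8),
$$\|z^{2k_m}-\hat z^{2k_m}\|^2\le Ck_m\theta\rho^2\le C\delta\rho^2.$$
For small $\delta$ we conclude that
$$\|z^{2k_m}-w\|\ge\rho/2.\tag{20}$$

*Step 4: $T$ is nearly linear near $w$.* Translate $c_m$ to the origin, and let $u\in\mathbb R^2$ with $\|u\|\le\rho/2$. The first part of $\psi_{i,m}$ equals $\rho\operatorname{dist}(\cdot,U_{i,m}+\mathbb B(0,\sigma))$. Its proximal point at $u$ is the projection $u'$ of $u$ onto that set. Thus $\|u'-P_iu\|\le\sigma$ and $\|u'\|\le\rho/2$.

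The terms with $l<m$ attain their minimum at $u'$, by (F3), so adding them does not change the proximal point. The remaining part of $g_i$ is convex and $2s$-Lipschitz, so adding it moves the proximal point by at most $2s$. Hence $\|\operatorname{prox}_{g_i}(u)-P_iu\|\le3\sigma$. By (5),
$$\|T(w+y)-w-T_\theta y\|\le3\sqrt n\,\sigma\qquad\text{whenever }\|y\|\le\rho/2.\tag{21}$$

*Step 5: the rotation lasts for $N$ steps.* Let $j$ be the first index with $j\ge2k_m$ and $\|z^j-w\|\le\rho/4$. It exists by (18) and (F4), and $j>2k_m$ by (20). Put $y=z^j-w$. By (19) and (21),
$$\big(\tfrac14-C\sqrt\delta\big)\rho\le\|y\|\le\tfrac14\rho,\qquad\|y-T_\theta y\|\le C\sqrt\delta\,\rho.$$
Since $T_\theta$ is nonexpansive, induction using (21) gives, for $0\le t\le N$,
$$\|z^{j+t}-w-T_\theta^ty\|\le3\sqrt n\,\sigma t\le3\sqrt n\,\delta\rho\qquad\text{and}\qquad\|z^{j+t}-w\|\le\rho/2.$$
We have $(1-\theta^2)^{N/2}\ge1/2$, so Lemma 3.1(2) gives $\|T_\theta^Ny\|\ge(\frac18-C\sqrt\delta)\rho$. For small $\delta$, it follows that $\|z^{j+N}-w\|\ge\rho/10$. Finally, Lemma 3.1(1) and (21) give
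$$\varepsilon_N\ge\varepsilon_{j+N}\ge\frac{\theta\rho}{10A}-3\sqrt n\,\sigma\ge\frac{\theta\rho}{20A}.\qquad∎$$

## 4 Lower bounds for PG-EXTRA

The functions (16) differ between agents. The next lemma removes this difference by adding two coordinates. In these coordinates each agent approaches the origin along its own ray, which allows a single convex function to act as $g_i$ on the iterates of agent $i$. The function is built by the standard interpolation formula, a supremum of affine functions (see [15]).

**Lemma 4.1.** *Let $g_1,\dots,g_n$ be Lipschitz convex functions on $\mathbb R^2$. Suppose that PG-EXTRA with $\tau=1$, $f=0$ and $\mathbf x^0=0$ generates a convergent sequence $(\mathbf x^k,\mathbf q^k)$. Suppose also that $g_j(x_i^k)\le g_i(x_i^k)+b_k$ for all $i,j$ and $k\ge1$, where $(b_k)$ is positive and nonincreasing with $\bar b=\sum_kb_k<\infty$.*

*Then there are a Lipschitz convex common regulariser $h$ on $\mathbb R^4$, linear functions $f_i$ and an initial point, for which the first two columns of the PG-EXTRA iterates are $(\mathbf x^k,\mathbf q^k)$. The new problem has a solution for which $R\le C(1+\bar b+\|\mathbf x^\infty\|)$.*

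*Proof. The rays.* Let $\zeta\in\{\pm1\}^n$ maximise $\zeta^\top K^2\zeta$. Changing one sign cannot increase this quantity, so $\zeta_i(K^2\zeta)_i\ge(K^2)_{ii}>0$ for every $i$. Choose pairwise distinct unit vectors $a_i\in\mathbb R^2$ close to $(\zeta_i,0)$, and let $\mathbf a$ have rows $a_i$. By continuity, we can ensure that
$$\kappa_i:=\langle a_i,(K^2\mathbf a)_i\rangle>0\qquad\text{for all }i.$$

*The motion along the rays.* Choose $N_0\ge1$ with $|1-\kappa_i|(e^{1/N_0}-1)^2\le\kappa_i$ for all $i$. For $k\ge0$, put
$$\eta_k=\sum_{N\ge1}(b_N-b_{N+1})\,e^{1-k/(N+N_0)}.$$
Then $\eta_k$ decreases to zero, $\eta_k\ge b_k$ for $k\ge1$, and $\Sigma:=\sum_{k\ge0}\eta_k\le C\bar b$. Comparing term by term, we also have
$$0\le\eta_{k-1}-2\eta_k+\eta_{k+1}\le(e^{1/N_0}-1)^2\eta_{k+1}.\tag{22}$$
Let $\Lambda>0$ be a constant to be chosen. Define the new coordinates, their subgradients (for $k\ge1$) and the linear functions by
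$$\begin{aligned}
\boldsymbol\xi^k&=\eta_k\mathbf a,\\
\mathbf v^k&=\Lambda\mathbf a+(\eta_{k-1}-\eta_k)\widetilde W\mathbf a+\Big(\sum_{t>k}\eta_t\Big)K^2\mathbf a,\\
f_i(x,\xi)&=-\big\langle(\Lambda\mathbf a+\Sigma K^2\mathbf a)_i,\xi\big\rangle.
\end{aligned}$$
By construction,
$$\widetilde W(\boldsymbol\xi^{k-1}-\boldsymbol\xi^k)=\nabla_\xi f+\mathbf v^k+K\sum_{t=0}^kK\boldsymbol\xi^t.$$
In view of (6), the sequence $(\mathbf x^k,\boldsymbol\xi^k)$ is generated by PG-EXTRA as soon as
$$(r_i^k,v_i^k)\in\partial h(x_i^k,\xi_i^k)\qquad\text{for all }i\text{ and }k\ge1.\tag{23}$$

*Interpolation.* Put $\pi_i^k=\langle v_i^k,a_i\rangle$. By (22),
$$\pi_i^k-\pi_i^{k+1}=(1-\kappa_i)(\eta_{k-1}-2\eta_k+\eta_{k+1})+\kappa_i\eta_{k+1}\ge0.$$
Moreover, $\|v_i^k-\Lambda a_i\|\le\sqrt n\,\Sigma$ and $\langle a_i,a_j\rangle<1$ for $i\ne j$. We can therefore choose $\Lambda=C(1+\bar b)$ so that
$$\pi_i^k\ge\langle v_j^l,a_i\rangle+1\qquad\text{for all }i\ne j\text{ and }k,l\ge1.\tag{24}$$
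Set $G_i^k=\sum_{t\ge k}\pi_i^t(\eta_t-\eta_{t+1})$, and define
$$h=\sup_{j,\ l\ge1}\ell_j^l,\qquad\ell_j^l(x,\xi)=g_j(x_j^l)+\langle r_j^l,x-x_j^l\rangle+G_j^l+\langle v_j^l,\xi-\xi_j^l\rangle.$$
We claim that
$$\ell_j^l(x_i^k,\xi_i^k)\le g_i(x_i^k)+G_i^k=\ell_i^k(x_i^k,\xi_i^k)\qquad\text{for all }i,j\text{ and }k,l\ge1.\tag{25}$$

Suppose first that $j=i$. Since $\pi_i^t$ is nonincreasing in $t$, we have $G_i^l+\pi_i^l(\eta_k-\eta_l)\le G_i^k$. Adding the subgradient inequality for $g_i$ gives (25).

Suppose next that $j\ne i$. Monotonicity gives $G_j^l\le\pi_j^l\eta_l=\langle v_j^l,\xi_j^l\rangle$, and (24) gives $G_i^k\ge\langle v_j^l,\xi_i^k\rangle+\eta_k$. Hence
$$\ell_j^l(x_i^k,\xi_i^k)\le g_j(x_i^k)+\langle v_j^l,\xi_i^k\rangle\le g_i(x_i^k)+b_k+G_i^k-\eta_k.$$
Since $b_k\le\eta_k$, this proves (25).

By (25), $h$ is finite at the points $(x_i^k,\xi_i^k)$ and satisfies (23). The slopes of the $\ell_j^l$ are bounded, so $h$ is Lipschitz on $\mathbb R^4$.

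The new primal and dual iterates converge, because $\Sigma<\infty$. Their limit is a fixed point, so $(x^\infty,0)$ is a solution, where $x^\infty$ is the common row of $\mathbf x^\infty$. The bound on $R$ follows from (11), $\eta_0\le\Sigma$ and $\|\nabla f\|\le C(1+\bar b)$. ∎

The following theorem is our main result.

**Theorem 4.2.** *Fix $n\ge2$, a mixing matrix $W$ and a step size $\tau>0$. Let $(\phi_k)$ be a positive sequence tending to zero.*

1. *There are a Lipschitz convex common regulariser on $\mathbb R^4$, linear functions $f_i$ and an initial point such that (1) has a solution, and none of $\varepsilon_k^2$, $\mathrm{opt}_k$ and $\mathrm{con}_k$ is $O(\phi_kk^{-3/2})$.*
2. *There is $c>0$, depending only on $W$, with the following property. For each $k\ge1$, some problem and initial point of the type in part 1 satisfy $\varepsilon_k^2\ge cR^2k^{-3/2}>0$, where $R$ is as in Theorem 2.4 for a suitable solution.*
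3. *There are Lipschitz convex functions $g_1,\dots,g_n$ on $\mathbb R^2$ such that, with $f=0$ and $\mathbf x^0=0$, a saddle point exists and none of $\varepsilon_k^2$, $\mathrm{opt}_k$ and $\mathrm{con}_k$ is $O(\phi_kk^{-1})$.*

*Proof.* Replacing $\phi_k$ by $\sup_{j\ge k}\phi_j$, we may assume that it is nonincreasing. Put $\phi_k'=\phi_{\lfloor k/2\rfloor}+k^{-1/4}\ge\phi_k$. Let $\nu=3/2$ in part 1 and $\nu=1$ in part 3.

*Choice of parameters.* For part 1, put $\rho_m^2=2^{-m}\theta_m$. As $N_m\to\infty$, both $\rho_m$ and $\theta_m/\rho_m$ tend to zero. We can therefore choose the $N_m$ recursively so that (15) holds and $\phi_{N_m}'\le2^{-m}/m$. Since $\sum_m\rho_m^2/\theta_m=1$, Lemma 4.1 applies to the problem of Proposition 3.2. It produces a problem with a common regulariser, and adding coordinates can only increase $\varepsilon_k$.

For part 3, choose each $\rho_m$ first, subject to the first and last conditions in (15). Then take $N_m$ so large that $\theta_m\le\delta\rho_m$ and $\phi_{N_m}'\le\rho_m^2/m$. Use the planar problem itself.

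In both cases, Proposition 3.2(1) gives
$$\varepsilon_{N_m}^2\ge\frac{\theta_m^2\rho_m^2}{400A^2}\ge\frac m{400A^2}\,\phi_{N_m}'N_m^{-\nu}.\tag{26}$$
Thus $\varepsilon_k^2$ is not $O(\phi_k'k^{-\nu})$, and in particular not $O(\phi_kk^{-\nu})$.

*The other two residuals.* By Lemma 2.2,
$$\sum_{j=k}^{2k}\varepsilon_j^2\le2\sum_{j=k}^{2k}\mathrm{con}_j+O(\varepsilon_k).$$
The same lemma, combined with (4), (7) and (10), gives this inequality with $\mathrm{opt}_j$ in place of $\mathrm{con}_j$.

We know that $\varepsilon_k=O(k^{-\nu/2})$. For $\nu=3/2$ this is Theorem 2.4, and for $\nu=1$ it holds because $\varepsilon_k^2$ is nonincreasing and summable. If either $\mathrm{con}_k$ or $\mathrm{opt}_k$ were $O(\phi_kk^{-\nu})$, we would obtain
$$\varepsilon_{2k}^2=O\big(\phi_kk^{-\nu}+k^{-1-\nu/2}\big).$$
Since $1+\nu/2\ge\nu+1/4$, this implies $\varepsilon_k^2=O(\phi_k'k^{-\nu})$, contradicting (26). Parts 1 and 3 follow.

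*A prescribed iteration.* Repeat the construction for part 1 with $N_1=k$, omitting the conditions involving $\phi'$. This is compatible with (15) for all $k\ge k_0$, where $k_0$ depends only on $W$. Proposition 3.2(1) gives $\varepsilon_k^2\ge k^{-3/2}/(800A^2)$. Since $\bar b\le C_0$ and $\|\mathbf x^\infty\|\le2$, Lemma 4.1 gives $R\le C$. For $k<k_0$, use the problem constructed for $k_0$ and the monotonicity of $\varepsilon_k$. This proves part 2. ∎

**Remark 4.3.** The initialisation of $\mathbf q^0$ varies in the literature. Adding $\mathbf u\in\operatorname{ran}K$ to $\mathbf q^0$ and subtracting $K\mathbf u$ from $\tau\nabla f$ leaves $\mathbf x^k$ and all three residuals unchanged. The examples therefore adapt to any such convention, with linear $f_i$.

**Remark 4.4.** All of these problems satisfy the hypotheses of [1, Thm. 3.1], so the squared residuals of Fast PG-EXTRA are $o(1/k^2)$ on them. They are thus fixed finite-dimensional problems on which momentum improves the order of convergence, and not only the guarantee.

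## 5 Conclusion

For solvable convex problems with a common regulariser, the squared residuals of PG-EXTRA are $o(k^{-3/2})$ throughout the usual step size range. This rate is sharp in $\mathbb R^4$ on every network with at least two agents. With agent-specific regularisers, the $o(1/k)$ rate of [1] is sharp in $\mathbb R^2$.

The lower bounds concern these particular algorithms, and for a single problem they hold along a subsequence of iterations. We have not determined whether the factor $\chi^2$ in the transient term of (12) is necessary, or the least dimension in which the exponent $3/2$ occurs. It would also be of interest to extend Theorem 2.4 to NIDS [3].

## References

[1] Y. Pu, M. K. Tam, L. Timms. A fast proximal-gradient algorithm for decentralised optimisation. arXiv:2611.13521 (2026).

[2] W. Shi, Q. Ling, G. Wu, W. Yin. A proximal gradient algorithm for decentralized composite optimization. *IEEE Trans. Signal Process.* 63, 6013–6023 (2015).

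[3] Z. Li, W. Shi, M. Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Trans. Signal Process.* 67 (2019).

[4] S. A. Alghunaim, E. K. Ryu, K. Yuan, A. H. Sayed. Decentralized proximal gradient algorithms with linear convergence rates. arXiv:1909.06479 (2019).

[5] L. Condat. A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.* 158 (2013).

[6] D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834 (2014).

[7] D. Davis, W. Yin. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Math. Oper. Res.* 42, 783–805 (2017).

[8] R. I. Boţ, D.-K. Nguyen. Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. arXiv:2206.09462 (2022).

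[9] R. I. Boţ, E. Chenchene, J. M. Fadili. Fast Krasnoselskii–Mann method with overrelaxation and preconditioners. arXiv:2411.18574 (2024).

[10] N. Nguyen-Trung, I. Necoara, Q. Tran-Dinh. Distributed fast fixed-point algorithms for composite monotone inclusions over networks. arXiv:2609.14953 (2026).

[11] H. Abbaszadehpeivasti, M. Zamani. On the convergence rate of the Douglas–Rachford splitting algorithm. arXiv:2509.06676 (2025).

[12] K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026).

[13] Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, T. Wu. No universal remainder rate for Chambolle–Dossal acceleration. arXiv:2609.31557 (2026).

[14] M. Hong, Z.-Q. Luo, M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.* 26 (2016).

[15] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 307–345 (2017).

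## Appendix A Sharpness of the rate of Fast PG-EXTRA

In this appendix, $\alpha>2$, $\beta>0$, $\rho\in(1,\alpha-1)$ and $s>0$ are the parameters of Fast PG-EXTRA [1, Alg. 2]. Suppose that $p=1$, $g=0$ and $f_1=\dots=f_n=f_0$, and that all agents use the same two initial points $x^0,x^1$. The agents then remain in consensus, and the algorithm reduces to
$$x^{k+1}=x^k-\frac\rho{k+\beta}\,d_k+\Big(1-\frac\alpha{k+\beta}\Big)\big(x^k-x^{k-1}-d_k+d_{k-1}\big),\qquad d_k=s\tau f_0'(x^k).\tag{27}$$
Its squared fixed point residual is $nd_k^2/s^2$. As in [13], we prescribe the gradients first and then recover the function.

**Proposition A.1.** *Fix the parameters above, $\tau,L>0$ and a positive sequence $\phi_k\to0$. There are initial points and a convex function $f_0$ on $\mathbb R$, with $L$-Lipschitz derivative and a minimiser, for which $d_k^2$ in (27) is not $O(\phi_kk^{-2})$.*

*Proof.* Fix $1<\rho'<\rho''<\rho$, and put $\lambda=(\alpha-\rho)/(\alpha-\rho'')\in(0,1)$. Choose integers $N_1<N_2<\cdots$ with $\phi_{N_m}\le8^{-m}$ and $N_1$ sufficiently large. Define
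$$d_k=\sum_{m\ge1}\frac{2^{-m}}{N_m}\max\{1,k/N_m\}^{-\rho'}\qquad(k\ge0).$$
This sequence is positive, nonincreasing and summable. It is constant for $k\le N_1$, and satisfies $d_{k-1}\le(k/(k-1))^{\rho'}d_k$ for $k\ge2$. Moreover, $N_m^2d_{N_m}^2\ge2^m\phi_{N_m}$.

In terms of $y_k=d_k-(x^k-x^{k+1})$, the recursion in (27) reads
$$y_k=\Big(1-\frac\alpha{k+\beta}\Big)y_{k-1}+\frac{\alpha-\rho}{k+\beta}\,d_k.$$
Define $y_k$ by this recursion, starting from $y_0=(1-\rho/\alpha)d_0$. Then $y_k=y_0\le\lambda d_k$ for $k\le N_1$. If $N_1$ is large, then for all $k>N_1$,
$$0\le\Big(1-\frac\alpha{k+\beta}\Big)\Big(\frac k{k-1}\Big)^{\rho'}\le1-\frac{\alpha-\rho''}{k+\beta}.$$
Induction gives $0\le y_k\le\lambda d_k$ for all $k$. Hence $x^k:=\sum_{j\ge k}(d_j-y_j)$ decreases strictly to zero.

Let $s\tau f_0'$ be the piecewise linear interpolant of the points $(x^k,d_k)$, extended by $0$ on $(-\infty,0]$ and by $d_0$ on $[x^0,\infty)$. It is continuous, and its slopes lie between $0$ and $\rho'/((1-\lambda)N_1)$, which is at most $s\tau L$ for large $N_1$. Thus $f_0$ is convex, has $L$-Lipschitz derivative and is minimised at $0$. By construction, (27) generates the sequence $(x^k)$. ∎
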